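# Conformality in Multicommodity Production Planning: A Short Proof by Interchange

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ciurria-Infosino, Granot, Granot, and Veinott (2015) determined which pairs of activities are substitutes or complements in the convex-cost production planning problem with $\kappa\ge 2$ commodities and $n$ periods. We give a short, self-contained proof of their characterization. For each pair that the characterization excludes, we write down one cycle through three or four junction nodes of the underlying rolodex graph. Interchanging two of these nodes reverses one activity and not the other. The proof needs no results on series-parallel graphs, planarity, or disjoint paths. For $\kappa\ge2$, we also prove their characterizations for the models without aggregate inventory costs.

**Keywords:** substitutes and complements; conformality; rolodex graph; multicommodity production planning

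## 1. Introduction

This paper gives a simple proof of the main structural result in the qualitative analysis of multicommodity production planning, Theorem 1 of Ciurria-Infosino et al. (2015). That theorem represents production, sales, and inventory activities as arcs of a graph. It lists the *conformal* pairs, namely those that have the same relative orientation on every simple cycle containing both. Under convexity, submodularity, and regularity assumptions on the costs, the theory of Granot and Veinott (1985) then predicts the direction in which one activity of such a pair responds to a parameter of the other.

The listed pairs are easily seen to be conformal. The work lies in showing that no others are. To see our idea, suppose that a firm with two products wants to sell one more unit of product 2 in period 1. It can make the extra unit in period 1, and create room by moving a unit of production of product 1 to period 2. Or it can carry less stock and make the extra unit in period 2, creating room by moving a unit of production of product 1 to period 1. The two adjustments differ by an interchange of the two production periods. They move sales of product 2 in the same direction and period 1 production of product 1 in opposite directions. We show that an interchange of this kind accounts for every nonconformal pair.

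Substitutes and complements in networks were studied by Shapley (1961), Gale and Politof (1981), and Granot and Veinott (1985). Ciurria-Infosino et al. (2014) treated multicommodity flows on suspension graphs. Ciurria-Infosino et al. (2015), on whose account of that work we rely, gave a simpler proof for production planning. Theirs is the closest earlier argument. It settles $n=1$ by the theory of series-parallel graphs (Dirac 1952, Duffin 1965), and for $n\ge2$ it finds a subdivision of $K_{3,3}$ to show that some pair is nonconformal. For an arbitrary excluded pair, it asserts that two suitable cycles exist, for example one using two commodities and one using three, but leaves their construction to the reader. Another possible route is the structure theorem for two disjoint paths (Seymour 1980, Thomassen 1980), which is much deeper than the result at hand.

Our proof dispenses with these tools. It constructs only one cycle for each pair, because the second is the same expression with two letters interchanged. Two expressions cover all excluded pairs. We retain from Ciurria-Infosino et al. (2015) the graph, the observation that adjacent arcs are conformal, and the cutset arguments for sufficiency. Reversing one segment of a cycle is a familiar device, as in the tour improvement step of Croes (1958). Our contribution is the choice of cycles for which this reversal is always available.

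Section 2 describes the model and its graph. Section 3 states the characterization, §4 treats the models without aggregate inventory costs, and §5 summarizes. The proofs are in the appendix.

## 2. The Multicommodity Production Planning Problem

### 2.1. Formulation

There are $n\ge1$ periods, $\kappa\ge2$ *primitive* commodities $1,\dots,\kappa$, and an *aggregate* commodity $K$. The production $p_i^k$, sales $s_i^k$, and inventory $h_i^k$ of commodity $k$ satisfy

$$p_i^k-s_i^k+h_{i-1}^k-h_i^k=0\quad(1\le i\le n),\qquad h_0^k=h_n^k=0. \tag{1}$$

Each aggregate quantity is the sum of the corresponding primitive ones. The objective is to minimize a sum of convex costs, one for each primitive or aggregate activity. The costs play no part in our proofs.

### 2.2. The Rolodex Graph

Let $T$ be the tree with *period nodes* $1,\dots,n$, *junction nodes* $P_1,S_1,\dots,P_n,S_n$, and arcs

$$p_i=(P_i,i),\quad s_i=(i,S_i)\quad(1\le i\le n),\qquad h_i=(i,i+1)\quad(1\le i<n).$$

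Thus the junction nodes are the leaves of $T$. Take one copy of $T$, called a *card*, for each of the $\kappa+1$ commodities, and reverse the arcs of card $K$. The *rolodex graph* $\mathcal R$ is obtained by identifying all copies of each junction node. Each period node belongs to just one card.

We write $e^k$ for the copy in card $k$ of an arc $e$ of $T$, so an arc and its activity have the same name. Flow conservation at the period nodes is (1). At the junction nodes, it says that aggregate production and sales are sums of primitive quantities, and (1) then gives the same for inventories. Hence schedules are exactly the circulations in $\mathcal R$.

## 3. Conformality with All Aggregate Costs Present

Paths and cycles may traverse arcs in either direction. Two arcs are *complements* if every simple cycle containing both traverses both forward or both backward. They are *substitutes* if every such cycle traverses one forward and the other backward. In either event they are *conformal*.

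**Theorem 1 (Conformality in $\mathcal R$; Ciurria-Infosino et al. 2015, Theorem 1).** *Let $\kappa\ge2$. Arcs $a$ and $b$ of $\mathcal R$ are conformal if and only if*

(i) *$n=1$, or*

(ii) *$a$ and $b$ share a node, or*

(iii) *$\kappa=2$ and $a,b$ are the copies of one inventory arc $h_i$ in two different cards.*

The proof also gives the signs. Under (ii), distinct arcs are complements if the shared node is the head of one and the tail of the other, and are substitutes otherwise. Under (iii), they are complements if one of them is the aggregate inventory, and are substitutes otherwise.

## 4. Conformality Without Aggregate Inventory Costs

When a class of aggregate costs is identically zero, its arcs are contracted, and further pairs may become conformal. The results of this section are not used in the proof of Theorem 1.

### 4.1. Aggregate Production and Sales Costs

Let $\mathcal R_{ps}$ be obtained from $\mathcal R$ by contracting the path of aggregate inventory arcs to a node $\nu$. The cycles that prove Theorem 1 survive this contraction, which gives the next result.

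**Theorem 2 (Conformality in $\mathcal R_{ps}$; Ciurria-Infosino et al. 2015, Theorem 6).** *Let $\kappa\ge2$. Arcs $a$ and $b$ of $\mathcal R_{ps}$ are conformal if and only if* (i) *$n=1$, or* (ii) *they share a node, or* (iii) *$\kappa=2$ and deleting $a$, $b$, and $\nu$ disconnects $\mathcal R_{ps}$.*

### 4.2. Aggregate Production Costs Only

Let $\mathcal R_p$ be obtained from $\mathcal R_{ps}$ by also contracting the aggregate sales arcs into $\nu$. Then $\nu$ is adjacent to every other node, which permits a separate, direct argument.

**Theorem 3 (Conformality in $\mathcal R_p$; Ciurria-Infosino et al. 2015, Theorem 4).** *Let $\kappa\ge2$. Arcs $a$ and $b$ of $\mathcal R_p$ are conformal if and only if* (i) *$n=1$, or* (ii) *they share a node, or* (iii) *$n=2$ or $\kappa=2$, and deleting $a$, $b$, and $\nu$ disconnects $\mathcal R_p$.*

Conformality does not depend on the directions of the arcs. Exchanging production and sales therefore gives the same result when only aggregate sales costs are present.

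## 5. Summary and Discussion

Theorem 1 rests on one feature of the rolodex graph: any card can join any two junction nodes without meeting the other cards along the way. A path through one activity can therefore be attached to the rest of a cycle in either direction, provided that enough cards are free. For $n\ge2$ and node-disjoint arcs, we run short of cards only when $\kappa=2$ and the arcs are copies of one inventory arc. This is precisely exception (iii).

We do not treat the contracted graphs that retain aggregate inventory costs (Theorems 5 and 7 of Ciurria-Infosino et al. 2015).

## Appendix

### Proof of Theorem 1

*Sufficiency.* If distinct arcs share a node, every simple cycle containing both enters that node by one and leaves by the other. This fixes their relative orientation. If $n=1$, each card is a two-arc path from $P_1$ to $S_1$, so two node-disjoint arcs lie on just one simple cycle, the union of their cards. Under (iii), the three copies of $h_i$ form a cutset. A simple cycle through $a$ and $b$ uses an even number of these three arcs, hence only $a$ and $b$, and so it crosses the cutset on them in opposite directions.

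*Necessity.* Let $a=e^k$ and $b=f^\ell$, and suppose that (i)–(iii) all fail. Since $n\ge2$, every period node has degree at least 3 in $T$. After the deletion of one arc, a maximal path therefore cannot end at a period node. Thus:

$(*)$ *For any arc $d$ of $T$, every other arc lies on a path of $T-d$ between two junction nodes.*

For distinct junction nodes $u$ and $v$, let $u\xrightarrow{k}v$ denote the path from $u$ to $v$ in card $k$. Its inner nodes belong to no other card.

*Case 1: $k\ne\ell$ and $e\ne f$.* By $(*)$, $e$ lies on a path of $T-f$ between junction nodes $u$ and $v$. Choose a junction node $w$ in the other component of $T-f$, and a third card $r$. Then

$$u\xrightarrow{k}v\xrightarrow{\ell}w\xrightarrow{r}u \tag{2}$$

is a simple cycle. Its first leg contains $a$, and its second leg traverses $b$ toward $w$. All of this remains true when $u$ and $v$ are interchanged. The interchange reverses $a$ but not $b$, so the arcs are not conformal.

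*Case 2: $k=\ell$ or $e=f$.* We find node-disjoint paths $u\xrightarrow{k}v$ through $a$ and $w\xrightarrow{\ell}z$ through $b$, and two distinct cards $r,t\notin\{k,\ell\}$.

- If $k=\ell$, then $e$ and $f$ are node-disjoint, so some arc $d$ of $T$ separates them. Apply $(*)$ with this $d$ to both $e$ and $f$. There are $\kappa\ge2$ other cards.
- If $e=f$, then $k\ne\ell$ and $e=h_i$ for some $i$, since (ii) fails. Take $(u,v,w,z)=(P_i,P_{i+1},S_i,S_{i+1})$. Since (iii) fails, there are $\kappa-1\ge2$ other cards.

Now

$$u\xrightarrow{k}v\xrightarrow{r}w\xrightarrow{\ell}z\xrightarrow{t}u \tag{3}$$

is a simple cycle, and it remains one when $u$ and $v$ are interchanged. Again the interchange reverses $a$ but not $b$. $\square$

### Proof of Sufficiency in Theorems 2 and 3

Let $G$ be $\mathcal R_{ps}$ or $\mathcal R_p$. Condition (ii) suffices as before. The node $\nu$ arises by contracting a tree, so every simple cycle of $G$ extends to a simple cycle of $\mathcal R$. Hence (i) suffices by Theorem 1.

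Suppose that $n\ge2$ and (iii) holds, and let $H=G-\nu$. The graph $H$ is connected. Each of its arcs lies on a path in its own card between two junction nodes of $H$, and a second primitive card closes this path to a cycle. So no single arc disconnects $H$. Consequently, $H-\{a,b\}$ has two components $U$ and $W$, and both $a$ and $b$ join them.

A cycle traversing both arcs from $U$ to $W$ would have to return twice through $\nu$. Every simple cycle containing both therefore traverses one from $U$ to $W$ and the other from $W$ to $U$. $\square$

### Proof of Necessity in Theorem 2

Suppose that (i)–(iii) fail. Then all three conditions of Theorem 1 fail for $a$ and $b$ in $\mathcal R$. For the third, note that when $\kappa=2$, deleting $h_i^1$, $h_i^2$, and $\nu$ disconnects $\mathcal R_{ps}$.

The arcs $a$ and $b$ are not both in card $K$, since they would then share $\nu$. So the cycle (2) or (3) and its interchanged version each have at most one leg in card $K$. Both remain simple after the contraction, and they show that $a$ and $b$ are not conformal. $\square$

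### Proof of Necessity in Theorem 3

As in Ciurria-Infosino et al. (2015), we complete cycles by detours through $\nu$. Let $n\ge2$, and let $a$ and $b$ be conformal and node-disjoint. The graph $H=\mathcal R_p-\nu$ consists of $\kappa$ inventory paths and the nodes $P_1,\dots,P_n$, with $P_i$ joined to the $i$th node of each path.

Deleting one node, or two adjacent nodes, leaves $H$ connected. Indeed, some inventory path is untouched, every surviving $P_i$ is adjacent to it, and every surviving piece of an inventory path is adjacent to a surviving $P_i$.

Let $a$ have ends $x,y$, and let $b$ have ends $z,w$. Node-disjoint $x$–$z$ and $y$–$w$ paths form a simple cycle with $a$ and $b$. Node-disjoint $x$–$w$ and $y$–$z$ paths form one with the other relative orientation. By conformality, we may label the ends so that $\mathcal R_p$ has no node-disjoint $x$–$z$ and $y$–$w$ paths.

If one of the four ends were $\nu$, say $w=\nu$, then an $x$–$z$ path in $H-y$ and the arc joining $y$ to $\nu$ would be such paths. So $a$ and $b$ lie in $H$. Because $y,\nu,w$ and $x,\nu,z$ are paths, we obtain:

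$(**)$ *$H$ has no $x$–$z$ path avoiding $\{y,w\}$ and no $y$–$w$ path avoiding $\{x,z\}$.*

Suppose that $H-\{a,b\}$ is connected, and let $Q$ be a shortest path in it from $\{x,w\}$ to $\{y,z\}$. None of these four nodes is an inner node of $Q$. By $(**)$, $Q$ joins $x$ to $y$ or $w$ to $z$, and by symmetry we may assume the former. Since $H$ has no parallel arcs, $Q$ has an inner node. Follow a path in the connected graph $H-\{x,y\}$ from that node until it first reaches $z$ or $w$. Together with part of $Q$, this yields a path forbidden by $(**)$. Hence $H-\{a,b\}$ is disconnected.

Finally, suppose that $n\ge3$ and $\kappa\ge3$. Some primitive card contains neither $a$ nor $b$, so all the $P_i$ lie in one component of $H-\{a,b\}$. Another component consists of $m\ge1$ consecutive nodes of an inventory path, and only $a$ and $b$ can join it to the rest of $H$. Its $m$ production arcs do so, whence $m\le2<n$. An inventory arc then does so as well. Thus $m=1$, and $a$ and $b$ share a node, a contradiction. Therefore (iii) holds. $\square$
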